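# On the Hardness of Maximum Lot Grouping on Spiders: Sharp Thresholds in Lot Size and Distance Limit

Claude

*Autonomous unpublished manuscript*

In the maximum lot grouping problem, each node $v$ of an $n$-node graph holds $w(v)$ units of orders. The aim is to make as many disjoint lots as possible, each with exactly $\lambda$ units at pairwise distance at most $d$. Hwang (2003) proved the problem NP-complete on bipartite graphs. We determine how much of this hardness survives on spiders, the trees with at most one node of degree above two. When $d$ is part of the input, the problem on spiders is NP-complete for every fixed $\lambda\ge4$, even with weights 0 or 1, and is polynomial for $\lambda\le3$. For $\lambda=3$ it becomes NP-complete if each leg may fork once. When $\lambda$ and the weights are given in binary, the problem on spiders is NP-complete for every fixed $d\ge2$. For such $d$, we solve it with $n^{O(d)}\lambda^{\lfloor d/2\rfloor}$ arithmetic operations after polynomial preprocessing. The exponent of $\lambda$ cannot be lowered unless the Strong Exponential Time Hypothesis fails.

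**Keywords:** lot grouping, spider, NP-complete, numerical matching, Strong Exponential Time Hypothesis

## 1. Introduction

A facility with a fixed lot size can handle small orders only by combining them, and it can combine only orders whose specifications are close. Often the specifications have a simple structure: there is one standard product, and several product lines move away from it step by step. It is natural to expect that grouping is easy in such a case.

Hwang (2003) modelled lot grouping by a graph $G=(V,E)$ whose nodes are specifications. Node $v$ holds $w(v)$ *units*. Two units are *compatible* if their nodes are at distance at most $d$, and a *lot* is a set of $\lambda$ pairwise compatible units. The *maximum lot grouping problem* asks for the largest number of disjoint lots. The product structure above is a *spider*, a tree in which every node other than one *hub* has degree at most two. The paths left by deleting the hub are its *legs*.

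Hwang proved NP-completeness on bipartite graphs for $\lambda=3$ and $d=1$ or $2$. Hwang and Chang (2005) solved the case $d=1$ on trees in polynomial time. With weights 0 or 1, the problem asks for disjoint $\lambda$-cliques in the compatibility graph. Clique packing is NP-complete on chordal graphs for $\lambda\ge3$ and on split graphs for $\lambda\ge4$ (Guruswami et al., 2001). However, compatibility graphs of trees belong to the narrower class of strongly chordal graphs, where a partition into $\lambda$-cliques can be found in polynomial time if one exists (Dahlhaus & Karpinski, 1998). Chen et al. (2026) prove a knapsack-type hardness result for packing districts of bounded radius in trees, with node weights that cannot be divided.

The work closest to ours concerns clustering all the points of a spider into groups of small diameter and prescribed minimum size. Ahmed et al. (2019) studied the structure of such clusterings. Kumabe and Maehara (2021) proved NP-hardness with a group size that grows with the instance. We borrow their idea that legs compete for points near the hub, with depth acting as a deadline.

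In this paper, we locate the boundary of tractability on spiders in each of the two parameters.

- For fixed $\lambda$ and unrestricted $d$, hardness starts exactly at $\lambda=4$ (Theorems 3 and 6). One fork per leg lowers this threshold to three (Theorem 4).
- For fixed $d$ and unrestricted $\lambda$, hardness starts exactly at $d=2$. Under the Strong Exponential Time Hypothesis (SETH), the best exponent of $\lambda$ in a pseudopolynomial algorithm is exactly $\lfloor d/2\rfloor$ (Theorems 5 and 7).

One of the two parameters must be allowed to grow, since Theorem 7 gives a polynomial algorithm when both are fixed.

Section 2 gives the notation and reformulates the problem on spiders. Section 3 proves the lower bounds, section 4 gives the algorithms that match them, and section 5 concludes.

## 2. Problem Definition

All edges have length one, and weights are nonnegative integers written in binary. We use the following notation.

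- $n$ : the number of nodes.
- $W$ : the total weight.
- $K$ : the target of the decision version, which asks whether $K$ disjoint lots exist.
- *depth* of a unit : the distance from its node to the hub.
- $r$ : the number $\lfloor d/2\rfloor$. A unit is *near* if its depth is at most $r$, and *far* otherwise.
- $N$ : the number of near units.

Any two near units are compatible, while far units on different legs are not. A lot of near units only is *central*. Every other lot *belongs* to the one leg that contains its far units. It is *mixed* if it also has a near unit, and *outer* otherwise. With respect to a given leg, a unit is *own* if it lies on that leg, and *foreign* otherwise.

The first lemma holds in any graph. It is a standard exchange argument in the spirit of Lemma 1 of Hwang (2003).

**Lemma 1**
If $w(v)\ge n\lambda$, then some optimal solution has a lot taken entirely from $v$.

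**Proof.**
Given a solution, form the bipartite graph that joins each lot to the nodes it draws on. Choose an optimal solution for which this graph has the fewest edges. If there were a cycle, we could alternately raise and lower the quantities along it until one became zero. This keeps all lot sizes and node usages and adds no node to a lot. Hence the graph is a forest.

If $h$ lots draw on two or more nodes, counting edges gives $2h\le h+n-1$. These lots therefore use at most $(n-1)\lambda$ units of $v$. If no other lot used $v$, the remaining units of $v$ would form an additional lot. ∎

By setting such lots aside, we may assume $w(v)<n\lambda$ for all $v$. A solution then has fewer than $n^2$ lots, so the decision version is in NP.

Next we describe what a leg $P$ can do with near units. List its far units by depth, and let $z_1\le z_2\le\cdots$ be their depths. Let $f_P(j)$ be the maximum number of outer lots of $P$ that avoid the first $j$ units of this list.

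An *option* of $P$ is a number $j$ with $1\le j\le\lambda-1$ such that $z_j$ exists and $f_P(j)=f_P(0)$. It stands for a mixed lot that contains the first $j$ far units. Let $u_1\ge u_2\ge\cdots$ be the depths of the own near units compatible with the $j$th far unit. Option $j$ has $\lambda-j$ *slots*, and the $i$th slot has *deadline*

$$\max\{d-z_j,\;u_i\},$$

where $u_i$ is left out if it does not exist.

For example, let $\lambda=4$ and $d=10$, and let a leg have one unit at each of the depths $1,2,7,10$. Option 1 has three slots with deadline 3. Option 2 has only two slots, but their deadlines are 2 and 1.

A set of slots is *assignable* if its slots can receive distinct near units, each of depth at most the deadline of its slot. A *plan* chooses at most one option from each leg so that the set of all chosen slots is assignable. A plan with $k$ options and $s$ slots has *value* $k+\lfloor (N-s)/\lambda\rfloor$.

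**Lemma 2**
On a spider, the maximum number of lots is $\sum_P f_P(0)$ plus the maximum value of a plan.

**Proof.**
Fix a leg $P$. Give each own unit its depth as a coordinate, and give each foreign near unit the negative of its depth. Two of these units are compatible exactly when their coordinates differ by at most $d$. Indeed, for two near units both conditions hold, and in all other cases the difference is the distance.

Take an optimal solution. Sort the units of the lots belonging to $P$ by coordinate, and cut them into consecutive blocks of size $\lambda$. Let $x$ be the first coordinate in block $i$. The first $(i-1)\lambda+1$ units meet at least $i$ of the old lots, so at least $i\lambda$ units have coordinate at most $x+d$. Thus every block is a lot, and we use the blocks in place of the old lots.

Near units precede far units, so at most one block is mixed. Suppose that it has $j$ far units. We replace them by the first $j$ far units of $P$. These lie in no outer block, and their coordinates are within the range of the mixed block. If $j$ is not an option, then at most $f_P(j)+1\le f_P(0)$ lots belong to $P$, and we replace them by $f_P(0)$ outer lots. We do all this for each leg in turn.

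Let $v_1\ge\cdots\ge v_{\lambda-j}$ be the depths of the near units in a remaining mixed lot. If $v_i>d-z_j$, then the first $i$ of these units are own, so $u_i$ exists and $u_i\ge v_i$. In either case $v_i$ meets the $i$th deadline. Hence the mixed lots define a plan. There are at most $\lfloor(N-s)/\lambda\rfloor$ central lots and at most $\sum_Pf_P(0)$ outer lots, which proves the upper bound.

Conversely, take a plan and an assignment of its slots. If a slot has deadline $u_i>d-z_j$, *reserve* for it the own unit that defines $u_i$. Different slots reserve different units. Whenever a slot does not hold its reserved unit, exchange the roles of that unit and the one the slot holds. The latter is no deeper, so all deadlines are still met. Each exchange increases the number of slots holding their reserved units, so the process ends.

Now the unit in each slot of a chosen option $j$ is compatible with the $j$th far unit of that leg, and hence with the first $j$ far units. Each chosen option gives a mixed lot, each leg still gives $f_P(0)$ outer lots, and the remaining near units give $\lfloor(N-s)/\lambda\rfloor$ central lots. ∎

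## 3. The Hardness of Maximum Lot Grouping on Spiders

We first fix the lot size and let the distance limit be part of the input.

**Theorem 3**
For every fixed $\lambda\ge4$, given $d$, $K$ and a spider with each weight 0 or 1, it is NP-complete to decide whether $K$ disjoint lots exist.

We reduce from the following problem, which is NP-complete in the strong sense (Garey & Johnson, 1979, problem SP17).

**Numerical Matching with Target Sums (NMTS)**

Instance : Positive integers $x_1,\dots,x_m$, $y_1,\dots,y_m$ and $b_1,\dots,b_m$.

Question : Can the $x_i$ be paired one-to-one with the $y_j$ so that the sums of the pairs form the multiset $\{b_1,\dots,b_m\}$?

We may assume that $\sum x_i+\sum y_j=\sum b_k$ and that the largest input number $U$ is polynomially bounded. Add $10U$ to each $x_i$, $11U$ to each $y_j$ and $21U$ to each $b_k$. The answer is unchanged, and now

$$10U<x_i\le11U<y_j\le12U,\qquad x_i+y_j,\ b_k\in(21U,\,23U].\tag{1}$$

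Put $R=37U$ and $d=2R$.

**Proof of Theorem 3**
We first allow weights up to $\lambda-1$. The hub has weight 0. There are three kinds of legs, and all nodes not mentioned have weight 0.

- For each pair $(i,j)$ there is a *switch leg*. It has one unit at depth $R-3x_i$, one unit at depth $R-3y_j$, an *anchor* of $\lambda-3$ units at depth $R+x_i+y_j$, and one *tip* unit at depth $d$.
- For each entry $q$ of the list $3x_1,\dots,3x_m,3y_1,\dots,3y_m$ there is a *demand leg*. It has an anchor of $\lambda-1$ units at depth $R+q$.
- For each $k$ there is a *supply leg* with three units at depth $R-b_k$.

Let $K=m^2+2m$. Note that a foreign unit at depth $R-p$ is compatible with an anchor at depth $R+q$ exactly when $p\ge q$.

Suppose that a numerical matching exists. For each matched pair with $x_i+y_j=b_k$, join the anchor of switch leg $(i,j)$ to the three units of supply leg $k$. Join the two near units of this switch leg to the anchors of the demand legs for $3x_i$ and $3y_j$. Each of the other $m^2-m$ switch legs is a lot by itself. This gives $K$ lots.

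For the converse, we put prices on the units. Let $Q=70U$. A near unit at depth $R-p$ has price $p$, and a tip has price 0. In an anchor of $\lambda-c$ units at depth $R+q$, where $c$ is 1 or 3, each unit has price

$$\pi=\frac{Q-cq}{\lambda-c}.$$

By (1) and $\lambda\ge4$, we have $cq\le69U<Q<84U<\lambda q$. Hence $0<\pi<q$.

A switch leg has total price $Q$, and the demand leg for $q$ has total price $Q-q$. The supply legs together have price $3\sum b_k=3\sum x_i+3\sum y_j$. So all units together have price $KQ$.

Every lot costs at least $Q$, as the following cases show.

(a) A central lot costs more than $21U\lambda$, which exceeds $Q$.

(b) A lot containing a tip has no foreign unit, because the hub is empty. It is therefore a whole switch leg and costs $Q$.

(c) Any other lot consists of units of one anchor, with parameters $c$ and $q$, and of $c'\ge c$ near units. Each of these near units has price at least $q$. For foreign units this follows from compatibility. Own near units occur only in switch legs, where they cost more than $30U>q$. The lot thus costs at least $Q+(c'-c)(q-\pi)$. It costs exactly $Q$ only if it consists of the whole anchor and $c$ units of price exactly $q$.

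Now suppose that $K$ disjoint lots exist. Each of them then costs exactly $Q$, and every unit other than a tip is used. Let $I$ be the set of pairs $(i,j)$ whose switch leg is not one of these lots.

By (c), the anchor of each $(i,j)\in I$ takes three units of price $x_i+y_j$. By (1), these are supply units, and supply units can be used in no other way. Hence the sums $x_i+y_j$ over $I$ form the multiset $\{b_1,\dots,b_m\}$.

Likewise, the near units of the switch legs in $I$ can go only to demand anchors. Each demand anchor takes exactly one of them, of price exactly $q$. The ranges of the $x_i$ and the $y_j$ are disjoint, so the values $x_i$ over $I$ form the multiset $\{x_1,\dots,x_m\}$, and the same holds for the $y_j$. Thus $I$ yields a numerical matching.

It remains to reduce the weights. Subdivide every edge into $4\lambda$ edges. Spread the units of each old node over distinct nodes by moving each unit fewer than $\lambda$ steps toward the hub. An old distance $D$ becomes a number that differs from $4\lambda D$ by less than $2\lambda$. With the new limit $4\lambda d+2\lambda$, the compatible pairs are unchanged. The result is a spider of polynomial size with each weight 0 or 1. ∎

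The anchor of a switch leg is empty when $\lambda=3$, and Theorem 6 will show that this case is polynomial. Hardness returns after a small change in the tree. Call a tree a *forked spider* if each component left by deleting the hub contains at most one node of degree three and none of larger degree, with degrees taken in the whole tree.

**Theorem 4**
For $\lambda=3$, given $d$, $K$ and a forked spider with each weight 0 or 1, it is NP-complete to decide whether $K$ disjoint lots exist.

**Proof.**
Take an NMTS instance satisfying (1), with $R$ and $d$ as before. Let $S$ be the multiset of all $m^2$ sums $x_i+y_j$. We may assume that $S$ contains the multiset $\{b_1,\dots,b_m\}$, since otherwise the answer is no. Obtain $H$ from $S$ by removing $b_1,\dots,b_m$ and adding all the $x_i$ and $y_j$. Then $H$ and $S$ have the same total. For each $h\in H$, create a leg with one *pool unit* at depth $h$. Let $K=|H|$.

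For each pair $(i,j)$, with $s=x_i+y_j$, create a path from the hub that forks at depth $R-s$. On one branch, put units $\beta$ and $\alpha$ at depths $d-s$ and $d-x_i$. On the other, put units $\beta'$ and $\alpha'$ at depths $d-s$ and $d-y_j$.

The units $\beta$ and $\beta'$ are at distance exactly $d$. So the only compatible pairs among the four units are $\alpha\beta$, $\beta\beta'$ and $\beta'\alpha'$. A pool unit at depth $h$ completes these pairs to lots exactly when $h\le x_i$, $h\le s$ and $h\le y_j$, respectively. All four units are deeper than $R$, so units of different forks are incompatible. In particular, every lot contains a pool unit.

Given a numerical matching, use $\alpha\beta$ and $\beta'\alpha'$ in the fork of each matched pair, with pool units at depths $x_i$ and $y_j$. In every other fork use $\beta\beta'$, with a pool unit at depth $s$. This gives $K$ lots.

Conversely, if $K$ disjoint lots exist, then each has exactly one pool unit and all pool units are used. The pool units used with fork $(i,j)$ have total depth at most $x_i+y_j$. Since $H$ and $S$ have the same total, equality holds for every fork. So each fork takes either one unit at depth $x_i+y_j$, or two units at depths $x_i$ and $y_j$. By (1), the forks of the second kind use exactly the values $x_1,\dots,x_m$ and $y_1,\dots,y_m$. The forks of the first kind use exactly the rest of $H$. The sums of the forks of the second kind are therefore $b_1,\dots,b_m$, and we have a numerical matching. ∎

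Hwang's decision version fixes $K=\lfloor W/\lambda\rfloor$. Unless P=NP, Theorems 3 and 4 cannot hold for that target: one can try every choice of the fewer than $\lambda$ unused units and apply the algorithm of Dahlhaus and Karpinski (1998). Our result for a fixed distance limit does hold for it.

**Theorem 5**
Fix $d\ge2$. Given $\lambda$ and a weighted spider whose legs have at most $d$ nodes, it is NP-complete to decide whether $\lfloor W/\lambda\rfloor$ disjoint lots exist. Under SETH, this cannot be decided in time $2^{o(n)}\lambda^{\lfloor d/2\rfloor-\varepsilon}$ for any $\varepsilon>0$.

**Vector Subset Sum in $r$ dimensions**

Instance : Vectors $a_1,\dots,a_m$ and $t$, each with $r$ nonnegative integer coordinates. Write $T=\|t\|_1$.

Question : Is there a set $I$ with $\sum_{i\in I}a_i=t$?

This problem contains Subset Sum, so it is NP-hard for every fixed $r\ge1$. Bringmann et al. (2026, Theorem 2.1), building on Abboud et al. (2019), show that under SETH it cannot be solved in time $2^{o(m)}T^{r-\varepsilon}$ for any $r\ge1$ and $\varepsilon>0$.

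**Proof of Theorem 5**
Take an instance in $r=\lfloor d/2\rfloor$ dimensions, with coordinates numbered $0,\dots,r-1$. Discard every $a_i$ that exceeds $t$ in some coordinate. For a vector $a$, define

$$a[h]=a(0)+\cdots+a(h),\qquad \tau(a)=\sum_{h=0}^{r-1}a[h].$$

Let $\lambda=T+\tau(t)+1$, so that $\lambda\le(r+1)T+1$. The hub has weight $\sum_i a_i(0)$, and the legs are as follows.

- For each $i$ there is an *item leg*. It has $a_i(h)$ units at depth $h$ for $1\le h<r$, then $\lambda-\|a_i\|_1-\tau(a_i)$ units at depth $r$, and a *tip* of $\tau(a_i)$ units at depth $d$.
- For each $h=0,\dots,r-1$ there is a *demand leg* with $\lambda-t(h)$ units at depth $d-h$.
- One further leg has $\lambda-1$ units at depth $r$.

All weights are nonnegative, and the tip units and demand units are far. The total weight is $W=(m+r)\lambda+\tau(t)$. Thus $\lfloor W/\lambda\rfloor$ lots leave exactly $\tau(t)$ units unused.

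Suppose that $\sum_{i\in I}a_i=t$. For each $i\notin I$, make a lot from item leg $i$ and $a_i(0)$ hub units. For each $h<r$, exactly $t(h)$ units remain at depth $h$, and we join them to demand leg $h$. The remaining tips contain $\sum_{i\in I}\tau(a_i)=\tau(t)$ units, which we leave unused. All other remaining units have depth $r$, and their number is a multiple of $\lambda$. Grouping them into central lots completes a solution with $\lfloor W/\lambda\rfloor$ lots.

Conversely, suppose that only $\tau(t)$ units are unused. Let $I$ be the set of items for which no tip unit is used. Then

$$\sum_{i\in I}\tau(a_i)\le\tau(t).\tag{2}$$

For each $i\notin I$, select a lot that meets the tip of leg $i$. This lot lies within leg $i$ and the hub. For $0\le h<r$, leg $i$ has exactly $\lambda-a_i[h]$ units deeper than $h$. So the lot has at least $a_i[h]$ units of depth at most $h$.

Demand leg $h$ has more than $\tau(t)$ units, so we can also select a lot that meets it. This lot has at least $t(h)$ foreign units, all of depth at most $h$.

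The selected lots belong to different legs and are therefore distinct. The spider has exactly $\sum_i a_i[h]$ units of depth at most $h$. Counting these units gives $\sum_{i\notin I}a_i[h]+t[h]\le\sum_ia_i[h]$, that is,

$$\sum_{i\in I}a_i[h]\ge t[h]\qquad(h=0,\dots,r-1).\tag{3}$$

The sum of the inequalities (3) is the reverse of (2), so each of them is an equality. Hence $\sum_{i\in I}a_i=t$.

For fixed $d$, the reduction takes polynomial time and has $n=O(m)$ and $\lambda=O(T)$. Both claims follow. ∎

## 4. Optimal Algorithms on Spiders

We now show that Theorems 3 and 5 are best possible. Throughout, the weights are reduced as in Lemma 1, and options with a negative deadline are discarded.

Each number $f_P(j)$ can be computed in polynomial time by a greedy scan. If the first $\lambda$ remaining far units span a distance of at most $d$, make them a lot. This is safe, because an optimal solution can be cut into consecutive blocks as in Lemma 2 and its first block replaced by these units. Otherwise no remaining unit at the first node lies in a lot of the remaining units, and we discard that node.

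**Theorem 6**
For $\lambda\le3$, the maximum lot grouping problem on spiders can be solved in polynomial time, with $d$ and the weights as part of the input.

**Proof.**
The number of units is polynomial. The case $\lambda=1$ is trivial, and $\lambda=2$ is maximum matching among the units. Let $\lambda=3$.

Option 2 of a leg has one slot, which we call a *single*. Option 1 has two slots, which we call a *pair*. A plan with $a$ singles and $b$ pairs has value $\lfloor(N+2a+b)/3\rfloor$. By Lemma 2, it suffices to maximize $2a+b$.

Suppose that a leg has both options and that some deadline of its pair is at most the deadline of its single. The single can then replace the pair in any plan, so we delete the pair.

We claim that if a leg still has both options, then the two deadlines of its pair are equal. Otherwise the first deadline exceeds $d-z_1$, so it is the depth $u$ of the deepest own near unit. The single has a nonnegative deadline, so either $z_2\le d$ or some own near unit is compatible with the second far unit. In both cases the deepest own near unit is compatible with that far unit. The deadline of the single is then at least $u$, and the pair would have been deleted.

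The assignable sets of slots are the independent sets of a transversal matroid. Let $A$ be the set of all singles. Label each single by the common deadline of the pair in its leg, or by $-1$ if that leg has no pair. Let $B$ be the basis of $A$ found by the greedy algorithm in nondecreasing order of labels. We show that some optimal plan has $B$ as its set of singles.

Among the plans maximizing $2a+b$, take one with the most singles. Let $B'$ be its singles and $L$ the slots of its pairs. Suppose that $B'\cup\{e\}$ is independent for some $e\in A\setminus B'$. By augmentation, this set extends to an independent subset of $B'\cup L\cup\{e\}$ that misses at most one slot of $L$. Drop the pair containing that slot and the pair in the leg of $e$, if present, and add $e$. This loses at most two pairs and gains a single, contrary to our choice. Hence $B'$ is a basis of $A$.

The bases $B$ and $B'$ have the same span and size, so $B\cup L$ is independent. However, a pair of $L$ may share its leg with a single of $B$. We repair this using the dominance property of greedy bases (Gale, 1968).

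For every $t$, the set $B$ contains a basis of the singles with label below $t$, so it has at least as many such singles as $B'$ does. Since $|B|=|B'|$, the set $A\setminus B$ has at least as many singles with label at least $t$ as $A\setminus B'$ does. So there is a bijection $\sigma:A\setminus B'\to A\setminus B$ that never lowers a label.

If a pair of $L$ lies in a leg with a single $e$, then $e\notin B'$. Replace each such pair by the pair in the leg of $\sigma(e)$. That pair exists and has no earlier deadlines, so the slots remain assignable. Each leg now has at most one chosen option, and we have an optimal plan whose singles are $B$.

It remains to add as many pairs as possible from the legs not represented in $B$. Form a graph on the near units, the singles of $B$ and the slots of these pairs. Join each slot to every unit that meets its deadline by an edge of weight 1. Join the two slots of each pair by an edge of weight 0. Matchings that cover all slots correspond to plans with singles $B$, and a plan with $b$ pairs gives weight $|B|+2b$. A heaviest such matching can be found in polynomial time by weighted matching (Papadimitriou & Steiglitz, 1982). ∎

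**Theorem 7**
For every fixed $d\ge1$, the maximum lot grouping problem on spiders can be solved with $O(n^{\lfloor d/2\rfloor+2}\lambda^{\lfloor d/2\rfloor})$ arithmetic operations, after preprocessing that is polynomial in the input length.

**Proof.**
If two options $j<j'$ of a leg have $z_j=z_{j'}$, then the slots of $j'$ have the same deadlines as the first $\lambda-j'$ slots of $j$. So we need only the largest option for each depth. An option with $z_j>d+r$ has negative deadlines, and hence at most $d$ options remain per leg. Since $f_P$ is nonincreasing, they can be found by binary search.

All remaining deadlines lie in $\{0,\dots,r\}$. For a choice of options, let $s_h$ be the number of slots with deadline $h$. By Hall's theorem, the choice is a plan exactly when, for every $h$, the sum $s_0+\cdots+s_h$ is at most the number of units of depth at most $h$.

Process the legs one at a time. For each tuple $(k,s_0,\dots,s_{r-1})$, store the least $s_r$ attained by choosing $k$ options from distinct legs processed so far. A smaller $s_r$ harms neither assignability nor value, so the final table contains an optimal plan. Since $k\le n$ and $s_h<n\lambda$, the table has $O(n^{r+1}\lambda^r)$ entries. Each leg needs a constant number of operations per entry. Lemma 2 completes the proof. ∎

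Combining the two sections gives the following classification.

**Corollary 8**
Consider the maximum lot grouping problem on spiders.

(a) If P≠NP, the problem with fixed $\lambda$ and unrestricted $d$ is polynomial exactly when $\lambda\le3$.

(b) If P≠NP, the problem with fixed $d\ge1$ and $\lambda$ in binary is polynomial exactly when $d=1$.

(c) Under SETH, for fixed $d\ge2$, the least $c$ for which the problem can be solved in time $\lambda^c$ times a polynomial in the input length is $\lfloor d/2\rfloor$.

## 5. Conclusion

We have shown that a single branching node is enough to make lot grouping hard, provided that either the distance limit or the lot size may grow. On spiders, hardness begins at lot size four and at distance limit two. Under SETH, every two further steps of the distance limit cost exactly one more factor of $\lambda$ in the running time. Lot size three is polynomial on spiders but NP-complete once the legs may fork.

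Our lower bounds apply to the class of all trees, but our algorithms rely on there being only one hub. We leave open whether the exponent $\lfloor d/2\rfloor$ can be attained on every tree. Our reductions also give no constant approximation gap, so it would be interesting to know whether the problem has a polynomial-time approximation scheme on trees.
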